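\documentclass[preprint,aps,pre,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{bm}
\usepackage{hyperref}

\newcommand{\ave}[1]{\left\langle #1 \right\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\Peq}{\mathbb P_{\rm eq}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\qm}{q_{\max}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Parisi's function as the fluctuation--dissipation ratio of synchronous Monte Carlo dynamics after removal of a weak field}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Dynamical derivations of Parisi's solution of the Sherrington--Kirkpatrick model assume that the slow relaxation is hierarchical and that its fluctuation--dissipation ratio is a function $x(q)$ of the correlation.
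We prove both properties, with $x$ equal to Parisi's function, for the following protocol.
The system is equilibrated at any inverse temperature $\beta>1$ in a weak uniform field $H$, the field is removed, and the spins evolve by synchronous Monte Carlo dynamics.
If $M(t)$ is the magnetisation and $C(t)$ the overlap with the initial configuration, then $M(t)/H-\beta\int_0^{C(t)}x(|q|)\,\dd q$ tends to zero in mean square when $N\to\infty$ and then $H\to0$.
The convergence is uniform over all deterministic times, with no upper limit in terms of $N$.
It also holds for $H=K/\sqrt N$ when $N\to\infty$ and then $K\to\infty$.
In both limits, the configurations visited at well-separated times have ultrametric overlaps.
In the second limit, granting a recently announced relaxation bound for Glauber dynamics, a single trajectory traces the whole Parisi curve.
The proofs use the equilibrium theorems of Lopatto and of Aronow and Lopatto.
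Relaxation from a random configuration is not covered.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The order parameter $x(q)$ of the Sherrington--Kirkpatrick (SK) model \cite{SK,Parisi} has two interpretations.
In equilibrium it is the distribution function of the overlap.
This is now a theorem \cite{AL}, and so is the continuous breaking of replica symmetry throughout the zero-field low-temperature phase \cite{Lopatto}.
The other interpretation is dynamical.
It goes back to Sompolinsky and Zippelius \cite{Sompolinsky,SZ} and was put in its present form by Cugliandolo and Kurchan \cite{CK}.
Relaxation proceeds on a hierarchy of time scales, and while the correlation is near $q$ the response is $x(q)$ times its equilibrium value.
The integrated response $\chi$ and the correlation $C$ are then related by
\begin{equation}
 \chi=\beta\int_C^1x(q)\,\dd q .
 \label{eq:ck}
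\end{equation}
Relations of this type are the basis of attempts to measure the order parameter in the laboratory \cite{FMPP,HO}.

Kabashima \cite{Kabashima} recently developed this picture for synchronous Monte Carlo (SyncMC), a dynamics that updates all spins in parallel with the help of Gaussian auxiliary fields \cite{MS,SyncMC}.
He proved an exact equilibrium fluctuation--dissipation relation.
He then derived the Parisi equations from two assumptions: (i) separation of time scales, and (ii) a reduced fluctuation--dissipation ratio on each slow scale.
As he observes, the exact relation forces the ratio to be one in equilibrium, so (ii) can only be realised out of equilibrium.

Here we prove versions of both assumptions for the thermoremanent protocol, in which the system is equilibrated in a field $H$ that is then switched off.
We take $H$ small but $NH^2$ large.
The initial law is then far from equilibrium in total variation, which allows a ratio below one.
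Its excess free energy per spin is nevertheless small, and it stays small at all later times.
Three properties turn this observation into a proof.

\begin{enumerate}
\item \textbf{Configurations of nearly optimal free energy form a tree.}
Non-ultrametric triples have exponentially small Gibbs weight (Sec.~\ref{sec:ultra}).
\item \textbf{The fast relaxation erases almost all information.}
After a number of steps independent of $N$, SyncMC retains only a small amount of information per spin about its starting point (Sec.~\ref{sec:memory}).
The first property therefore applies to points of one trajectory.
\item \textbf{The magnetisation is determined by the position on the tree.}
A gauge transformation expresses its first two moments through overlaps with replicas of the initial state (Sec.~\ref{sec:ratio}).
\end{enumerate}

The contribution of this paper is the set of dynamical theorems in Sec.~\ref{sec:results}.
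We know of no earlier proof of Eq.~\eqref{eq:ck} in the low-temperature phase of the SK model, for any dynamics.
The first property above is a static statement predicted by Franz, Parisi and Virasoro \cite{FPV}.
We need it as a tool and include a proof.
The equilibrium results that we quote are stated in Sec.~\ref{sec:input} and Appendix~\ref{app:ensemble}, and the origins of the methods are described in Sec.~\ref{sec:discussion}.

\section{Synchronous Monte Carlo after removal of a weak field}
\label{sec:results}

Fix $\beta>1$.
Let $J$ be symmetric with zero diagonal and independent entries $J_{ij}\sim\mathcal N(0,1/N)$, $i<j$.
For $\sigma\in\{\pm1\}^N$ put
\begin{equation}
 \cH(\sigma)=\tfrac12\sigma\tp J\sigma,\qquad
 \mu_H(\sigma)\propto e^{\beta\cH(\sigma)+\beta H\sum_i\sigma_i},\qquad \mu=\mu_0 .
\end{equation}
The overlap of two vectors is $R(\sigma,\tau)=\sigma\cdot\tau/N$.
We write $\zeta$ for the zero-field Parisi measure, $x(q)=\zeta([0,q])$, and $\qm$ for the largest point of its support.

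Let $A=J+cI$, where $c$ is any function of the spectrum of $J$ such that $-\lambda_{\min}(J)\le c\le\|J\|+c_0$ for a fixed $c_0$.
One step of zero-field SyncMC is
\begin{equation}
 h(t)\sim\mathcal N\bigl(A\sigma(t),\beta^{-1}A\bigr),\qquad
 \Pr[\sigma(t+1)=\sigma\mid h(t)]=\prod_i\frac{e^{\beta\sigma_ih_i(t)}}{2\cosh\beta h_i(t)} .
\end{equation}
This is a two-block Gibbs sampler with spin marginal $\mu$ \cite{Kabashima}.
Its transition operator $\cK$ is thus self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$, and the stationary sequence $\sigma(0),h(0),\sigma(1),\dots$ is reversible.
The observables are the random variables
\begin{equation}
 M(t)=\frac1N\sum_i\sigma_i(t),\qquad C(t)=R(\sigma(0),\sigma(t)).
\end{equation}
Probabilities and expectations include the average over $J$.
Constants may depend on $\beta$ and $c_0$.

\paragraph*{Theorem 1 (fluctuation--dissipation ratio).}
\emph{For every $\delta>0$ there are $\kappa,H_0,K_0>0$ with the following property.
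Let $H\in(0,H_0]$ be fixed, or let $H=K/\sqrt N$ with $K\ge K_0$ fixed.
If $\sigma(0)\sim\mu_H$, then}
\begin{equation}
 \limsup_{N\to\infty}\ \sup_t\ \E\biggl[\Bigl(\frac{M(t)}H-\beta\int_0^{C(t)}x(|q|)\,\dd q\Bigr)^2\biggr]\le\delta .
 \label{eq:main}
\end{equation}
\emph{The supremum is over all deterministic times $t\ge0$, and over all random times $t\le e^{\kappa N}$ that are functions of $(C(s))_{s\ge0}$.}

\medskip
Since $C(0)=1$, the integrated response $\chi(t)=[M(0)-M(t)]/H$ satisfies Eq.~\eqref{eq:ck} asymptotically, with $x$ extended evenly.
This holds for individual samples and trajectories, without averaging.

Let $\cU$ be the closed set of overlap triples $(R_{12},R_{13},R_{23})$ which, after reversing some of the three configurations, lie in $[0,\qm]^3$ and have their two smallest entries equal.
We call three configurations \emph{$\delta$-ultrametric} if their overlaps are within $\delta$ of $\cU$ in the maximum norm.

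\paragraph*{Theorem 2 (dynamical ultrametricity).}
\emph{For every $\delta>0$ there are $t_0$ and $\kappa>0$ such that the following holds for large $N$.
Suppose that the law of $\sigma(0)$ given $J$ is at most $e^{\kappa N}\mu$, as is the case for $\mu_H$ with $2\beta H\le\kappa$.
Fix any set of at most $e^{\kappa N}$ times.
With probability at least $1-e^{-\kappa N}$, the configurations at any three of these times that are at least $t_0$ apart are $\delta$-ultrametric.}

\medskip
This is the sense in which we prove assumption (i).
If all overlaps at a lag $\ell\ge t_0$ within a time window of length at most $e^{\kappa N}$ have modulus at least $q$, then those at lag $2^j\ell$ have modulus at least $q-2j\delta$.
Lowering the overlap by a fixed amount thus requires a ratio of lags that diverges as $\delta\to0$.

The last result uses the following statement, announced in Ref.~\cite{OpenAI} for every $\beta>1$ with $t_N=\exp(N^{1-1/40000000})$.
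Theorems 1 and 2 do not depend on it.
\begin{itemize}
\item[(G)] There are times $t_N=e^{o(N)}$ such that, with probability tending to one over $J$ and $\sigma\sim\mu$, heat-bath Glauber dynamics with rate one per site, started at $\sigma$, is within total variation distance $1/4$ of $\mu$ at time $t_N$.
\end{itemize}

\paragraph*{Theorem 3 (the whole curve).}
\emph{Assume (G).
Let $H=K/\sqrt N$, $\sigma(0)\sim\mu_H$ and $0<q<\qm$, and let $t_q$ be the first time at which $C(t)\le q$.
As $N\to\infty$ and then $K\to\infty$, in probability,}
\begin{equation}
 \frac{\ln t_q}N\to0,\qquad C(t_q)\to q,\qquad \frac{M(t_q)}H\to\beta\int_0^qx(r)\,\dd r .
\end{equation}

\section{Equilibrium input}
\label{sec:input}

For Gaussian computations we give $J$ independent $\mathcal N(0,2/N)$ diagonal entries.
They do not change the Gibbs measures, and we leave them out of $A$.
Under $\Peq$ the couplings are Gaussian, replicas are independent samples of $\mu$, and trajectories start from $\mu$.
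An event holds \emph{with overwhelming probability} if its complement has $\Peq$-probability at most $e^{-\kappa N}$ for some $\kappa>0$ and large $N$.
An example is $\|J\|\le3$, which gives $\|A\|\le A_0:=12+c_0$.

A sequence of laws of $(J,\sigma^1,\dots,\sigma^n)$ is \emph{near equilibrium} if its relative entropy with respect to $\Peq$ is $o(N)$.
Events of overwhelming probability have probability $1-o(1)$ under such laws, because
\begin{equation}
 \rho(B)\ln\frac1{\nu(B)}\le\KL(\rho\|\nu)+\ln2
 \label{eq:entropy}
\end{equation}
for all probability measures $\rho,\nu$ and events $B$.
We also use Gaussian concentration throughout: the free energies per spin that occur below deviate from their means over $J$ by a fixed amount only with exponentially small probability.

\subsection{The Parisi solution}

Let $\phi$ solve $\partial_q\phi=-\frac12[\phi''+\beta x(q)\phi'^2]$ with $\phi(1,y)=\beta^{-1}\ln2\cosh\beta y$, where primes denote $\partial_y$.
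The partition function $Z$ of $\mu$ satisfies $N^{-1}\E\ln Z\to F=\beta\phi(0,0)-\frac{\beta^2}2\int_0^1qx(q)\dd q$ \cite{Guerra,Talagrand}.
By Theorem~1.1 of Ref.~\cite{Lopatto}, $\zeta$ has support $[0,\qm]$ with $0<\qm<1$, and its only atom is $\qm$.

Define
\begin{equation}
 \dd X_q=\beta x(q)m_q\dd q+\dd B_q,\quad X_0=0,\quad m_q=\phi'(q,X_q),\quad G_q=\phi''(q,X_q),\quad \Gamma(q)=\E m_q^2,
\end{equation}
where $B$ is a Brownian motion.
Above $\qm$ we have $x=1$ and $m_q=\tanh\beta X_q$, and we use these formulas also for $q>1$.
It is known \cite{AC,Lopatto} that $G>0$, that $\dd m=G\,\dd B$, that $G$ has drift $-\beta xG^2$, and that
\begin{equation}
 \Gamma(q)=q\qquad(0\le q\le\qm).
 \label{eq:selfcons}
\end{equation}
To the path $X$ we attach a spin $\sigma=\pm1$ with conditional mean $m_1$.
Set
\begin{equation}
 d(q)=\int_q^1x(r)\dd r,\qquad e(q)=2\beta\int_0^qd(|r|)\dd r,\qquad e_2(q)=\int_q^1\bigl[1+3\beta^2d(r)^2\bigr]\dd r .
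\end{equation}
The function $d$ is strictly decreasing and concave on $[0,1]$, and strictly concave on $[0,\qm]$.
The next lemma is proved in Appendix~\ref{app:diffusion}.

\paragraph*{Lemma 1.}
(a) $\Gamma'$ is strictly decreasing on $[\qm,\infty)$, and $\Gamma'(\qm)=1$.
(b) Let $(X,\sigma)$ and $(\tilde X,\tilde\sigma)$ be copies that coincide up to $q\le\qm$ and then evolve independently.
Then $\E\sigma X_1=e(1)$, $\E\tilde\sigma X_1=e(q)$ and $\E(X_1-\tilde X_1)^2=2e_2(q)$.
(c) If $q<\qm$ and $Y\sim\mathcal N(0,\gamma)$ with $\gamma>0$, then $\ln\E e^{\beta\phi(q,y+Y)}<\beta\phi(q,y)+\beta^2\gamma/2$ for all $y$.

\subsection{Overlaps in a weak field}

By the \emph{weak-field limit} we mean either of the two iterated limits in Theorem~1.
Theorem~1.2 of Ref.~\cite{AL} states that, at fixed $H\ne0$, the overlap array of replicas from $\mu_H$ converges in law to that of the Ruelle cascade for the Parisi measure $\zeta_H$.
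At $H=0$ the same holds after each replica of the cascade is given an independent random sign.

\paragraph*{Lemma 2.}
In the weak-field limit the overlap array of $\mu_H$ converges in law to that of the cascade for $\zeta$.

\paragraph*{Proof.}
As $H\to0$ we have $\zeta_H\to\zeta$, since the Parisi functional is continuous and has a unique minimiser \cite{AC}.
The cascade array depends continuously on this measure \cite{PanchenkoBook}.
This settles the first limit.

For $H=K/\sqrt N$, gauge invariance lets us replace the field term by $\beta Kg(\sigma)$, where $g(\sigma)=\eta\cdot\sigma/\sqrt N$ and $\eta$ consists of independent random signs.
On finitely many replicas, $g$ is asymptotically Gaussian with covariance $R$.
By the usual approximation through finitely many replicas (Theorem~1.3 of Ref.~\cite{PanchenkoBook} and its proof), the limit $N\to\infty$ is the signed cascade reweighted by $e^{\beta Kg}$.
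The moduli $|R_{ll'}|$ are those of the unsigned cascade reweighted by $\cosh\beta Kg$.
Their law is unchanged, by the invariance of cascades \cite{PanchenkoBook}.

It remains to determine the signs.
The function $f(K)=\lim_N\E\ln\mu(e^{\beta Kg})$ is convex, with $f'(K)=\beta^2K(1-\E R_{12})$.
The control formula of Ref.~\cite{AC} gives
\[
 f(K)=\sup_\alpha\E\Bigl[\ln\cosh\Bigl(\beta KB_1+\beta K\int_0^1x\alpha\,\dd q\Bigr)-\frac12\int_0^1x\alpha^2\dd q\Bigr]=\tfrac12\beta^2K^2d(0)+O(K),
\]
where $\alpha$ ranges over adapted controls.
Hence $\E R_{12}\to1-d(0)=\E|R_{12}|$ as $K\to\infty$, and the overlaps become nonnegative. $\square$

\medskip
We use two consequences of the Ghirlanda--Guerra identities of the cascade.
First, $R_{12}\sim\zeta$, and $R_{13}$ is equal to $R_{12}$ or independent of it with probability $1/2$ each.
Second, if $\mathcal I$ is a neighbourhood of a point of $[0,\qm]$, the probability that $R_{12},\dots,R_{1,k+1}$ all miss $\mathcal I$ is $\prod_{j\le k}(1-\zeta(\mathcal I)/j)\to0$.
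By exchangeability, almost surely infinitely many $R_{1l}$ fall in $\mathcal I$.

\subsection{The interpolation bound}

Consider levels $l=1,\dots,L$ with parameters $0<u_1\le\dots\le u_L\le1$, each carrying independent random variables.
Let $\cE$ be the operation that applies $f\mapsto u_l^{-1}\ln\E_le^{u_lf}$ for $l=L,\dots,1$.
Take $n\times n$ matrices $0=p_0\preceq\dots\preceq p_L=Q$.
Let $\Xi$ be an $N\times n$ matrix with independent rows, each a sum of Gaussian increments of covariance $p_l-p_{l-1}$ attached to level $l$.
Let $\nu$ be a finite measure on matrices $v=(v^1,\dots,v^n)$ with $|v\tp v/N-Q|\le\epsilon$, in the Frobenius norm.
It may contain external Gaussian fields attached to the levels.
Guerra's bound \cite{Guerra,PanchenkoVector} reads
\begin{multline}
 \frac1N\E\,\cE\ln\!\int\! e^{\beta\sum_a\cH(v^a)}\dd\nu\le
 \frac1N\cE\ln\!\int\! e^{\beta\sum_a\Xi^a\cdot v^a}\dd\nu\\
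 -\frac{\beta^2}4\sum_lu_l\bigl(|p_l|^2-|p_{l-1}|^2\bigr)+\frac{\beta^2\epsilon^2}4 .
 \label{eq:guerra}
\end{multline}
Indeed, the derivative along the interpolation in Sec.~2 of Ref.~\cite{PanchenkoVector} is $\frac{\beta^2}4\E\langle|R_{11}-Q|^2-|R_{12}-p_{\alpha^1\wedge\alpha^2}|^2\rangle$, where $R_{ll'}$ are overlap matrices and $\alpha^1\wedge\alpha^2$ is the number of shared cascade levels.

In a \emph{tree trial} the diagonal entries of $p$ increase from $0$ to $1$, and the replicas form groups that split as this happens.
At diagonal value $q$, a group of size $k$ receives one common increment with parameter $x(q)/k$.
For the counting measure on all spins, the first two terms on the right of Eq.~\eqref{eq:guerra} then add up to $nF$.
Let $\E^*$ be the single-site law obtained by tilting each level with its normalised weight $e^{u_lf}$.
Under $\E^*$, the field and spin of each replica are distributed as $(X,\sigma)$, and replicas evolve independently after they split.
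Since $u_l\le1$, Jensen's inequality at each level gives
\begin{equation}
 \cE\ln\sum_\sigma e^{f+g}\le\cE\ln\sum_\sigma e^{f}+\ln\E^*e^{g}.
 \label{eq:tilt}
\end{equation}
Here $f$ is the unperturbed single-site exponent and $g$ is any function of the spins and fields.
Continuous trials are understood as limits of step functions.
The tilted diffusions converge in this limit, with uniform Gaussian tails because their drifts are bounded.

The \emph{pair trial at $q$} is the tree trial for two replicas that split at $q$.
In Appendix~\ref{app:pairs} it gives the following.

\paragraph*{Lemma 3.}
For every $\delta>0$ there is $\delta'>0$ such that, with overwhelming probability, two replicas with overlap $R$ satisfy
\begin{gather}
 |R|\le\qm+\delta,\qquad|\sigma\tp J\sigma/N-e(1)|\le\delta,\qquad|\sigma\tp J\tau/N-e(R)|\le\delta,
 \label{eq:pair1}\\
 |J(\sigma-\tau)|^2/N\le2e_2(\max(R,0))+\delta\qquad\text{if }R\ge-\delta'.
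 \label{eq:pair2}
\end{gather}

\section{Ultrametricity near equilibrium}
\label{sec:ultra}

\paragraph*{Proposition 1.}
For every $\delta>0$, three replicas are $\delta$-ultrametric with overwhelming probability.

\medskip
We suppose that this fails and study the Gibbs measure on offending triples.
Lemma~3 turns into equations for its matrix order parameter, and these equations have no solution.

\subsection{The constrained system}

Regard a triple as an $N\times3$ matrix $\bm\sigma$.
In this section $R_{ll'}=(\bm\sigma^l)\tp\bm\sigma^{l'}/N$ is the overlap matrix of two triples.
Let $(U_{ll'})$ be the overlap array of the cascade whose overlap is uniform on $[0,1]$.
Let $\mathcal W=\{\bm e_1,\bm e_2,\bm e_3,\bm e_1+\bm e_2\}\subset\mathbb R^3$.
Appendix~\ref{app:ensemble} proves the following.

\paragraph*{Lemma 4.}
If Proposition~1 fails, there is a $3\times3$ matrix $Q$ with unit diagonal such that $(Q_{12},Q_{13},Q_{23})\notin\cU$ and $0\le Q_{12}\le Q_{13},|Q_{23}|\le\qm$.
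Along a sequence $N\to\infty$ there are Gibbs measures on triples, with weights $e^{\beta\sum_a\cH(\sigma^a)}$ times random factors independent of $J$, with these properties.
\begin{itemize}
\item[(a)] Any fixed number of sampled triples is near equilibrium.
\item[(b)] $R_{ll}\to Q$, and $(R_{ll'})_{l\ne l'}$ converges in law to $(\pi(U_{ll'}))$, where $\pi$ is a nondecreasing path of positive semidefinite matrices.
\item[(c)] $\int_u^1w\tp\pi w\,\dd v\ge\int_u^1w\tp\pi^*w\,\dd v$ for $w\in\mathcal W$ and $0<u<1$.
Here $\pi^*$ consists of the pair trial at $Q_{12}$ for replicas $1,2$ and the one-replica tree trial for replica $3$, and $\pi^*(v)$ is the matrix reached when the parameter first exceeds $v$.
\end{itemize}

Put $s(u)=\tr\pi(u)$.
Let $y$ be the distribution function of $s(U_{12})$, and let $S$ be its support.
Parametrise the closure of the range of $\pi$ by the trace, add the endpoints $0$ and $Q$, and interpolate linearly across the gaps.
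Since $\pi\preceq Q$, this gives a Lipschitz path $p(s)$, $0\le s\le3$, with $\dot p\succeq0$ and $\tr\dot p=1$.
By Lemma~3, $p_{aa}\le\qm$ on $S$.
Define
\begin{equation}
 D(s)=\int_s^3y\,\dot p\,\dd s',\qquad \Lambda(s)=\mathrm{diag}\bigl(d(p_{aa}(s))\bigr).
\end{equation}

\paragraph*{Lemma 5.}
For $s\in S$ and all $a,b$,
\begin{align}
 \int_s^3(D\dot p+\dot pD)_{ab}&=2\int_s^3d(|p_{ab}|)\,\dot p_{ab},
 \label{eq:first}\\
 \int_s^3\tr(D\dot pD)&\le\int_s^3\tr(\Lambda\dot p\Lambda).
 \label{eq:second}
\end{align}
At $s=\min S$ we have $e(p_{aa})=2\beta(Dp)_{aa}$.
For every $s\in[0,3]$,
\begin{equation}
 D_{aa}\le d(p_{aa}),\qquad
 \tfrac12(D_{11}+2D_{12}+D_{22})\le d(p_{11})\ \text{ if }p_{11}=p_{22}=p_{12}\le Q_{12}.
 \label{eq:third}
\end{equation}

\paragraph*{Proof.}
We use the algebra of hierarchical matrices \cite{MP}.
A kernel $\sA$ is a matrix $\sA_{\rm d}$ together with a bounded matrix function $\sA(u)$.
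Put $\bar\sA(u)=\sA_{\rm d}-\int_u^1\sA$ and $\hat\sA=\bar\sA-u\sA$, and define
\begin{equation}
 (\sA*\sB)_{\rm d}=\sA_{\rm d}\sB_{\rm d}-\int_0^1\sA\sB,\qquad
 (\sA*\sB)(u)=\bar\sA\sB+\sA\bar\sB-u\sA\sB-\int_0^u\sA\sB .
 \label{eq:star}
\end{equation}
The last expression is the derivative of $\bar\sA\bar\sB-u\int_0^u\sA\sB$.
Integrating it shows that $\widehat{\sA*\sB}=\hat\sA\hat\sB$.

Given $U_{12}=u$, the pair $(U_{13},U_{23})$ has mass $u/2$ at $(u,u)$.
It has density $1/2$ along $(v,v)$ for $v<u$, and along each of $(v,u)$ and $(u,v)$ for $v>u$.
With $\sA_{ll'}=\sA(U_{ll'})$, it follows that
\begin{align*}
 \E[\sA_{\rm d}\sB_{12}+\sA_{12}\sB_{\rm d}-2\sA_{13}\sB_{32}\mid U_{12}]&=(\sA*\sB)(U_{12}),\\
 \E[\sA_{\rm d}\sB_{\rm d}+\sA_{12}\sB_{12}-2\sA_{13}\sB_{13}\mid U_{12}]&=(\sA*\sB)_{\rm d}.
\end{align*}
Note that $\sA*\sB$ is constant on any interval where $\sA$ and $\sB$ are.

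Let $T_{ll'}=(\bm\sigma^l)\tp J\bm\sigma^{l'}/N$, and define $T^{(2)}_{ll'}$ in the same way with $J^2$.
For a continuous function $f=f(R_{12})$ and $l=1,2$, Gaussian integration by parts in $J$ gives
\begin{align*}
 \E\ave{fT_{1l}}&=\beta\E\ave{f(R_{11}R_{1l}+R_{12}R_{2l}-2R_{13}R_{3l})},\\
 \E\langle fT^{(2)}_{1l}\rangle&=\E\ave{fR_{1l}}+\beta\E\ave{f(R_{11}T_{1l}+R_{12}T_{2l}-2R_{13}T_{3l})}+O(1/N).
\end{align*}
By Lemmas~3 and 4(a), $T_{ll'}$ may be replaced in the limit by $e(R_{ll'})$, with $e$ acting entrywise.
Regard $\pi$ as a kernel with $\pi_{\rm d}=Q$.
Then $\sA=e(\pi)$ satisfies $\sA=\beta\,\pi*\pi$, and the limiting conditional means of $T^{(2)}$ given $R_{12}$ form the kernel $\sB=\pi+\beta\,\pi*\sA$.
Letting $u\to0$ in $\sA=\beta\,\pi*\pi$ gives the assertion at $\min S$.

If $\sA_{\rm d}-\sA(u)=\int_{s(u)}^3\alpha$, then $\hat\sA(u)=\int_{s(u)}^3y\alpha$ by Fubini's theorem.
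Conversely, $\hat\sA$ determines $\sA_{\rm d}-\sA$, because $uf(u)+\int_u^1f=0$ forces $f=0$.
Thus $\hat\pi=D$, $\hat\sA=\beta D^2$ and $\hat\sB=D+\beta^2D^3$ at $s=s(u)$.
Since $\dot D=-y\dot p$, we obtain
\[
 \sA_{\rm d}-\sA(u)=\beta\int_{s(u)}^3(D\dot p+\dot pD),\qquad
 \tr[\sB_{\rm d}-\sB(u)]=\int_{s(u)}^3\bigl[1+3\beta^2\tr(D\dot pD)\bigr].
\]
The first identity is Eq.~\eqref{eq:first}.
Applying Eq.~\eqref{eq:pair2} to the $a$th columns of $\bm\sigma^1$ and $\bm\sigma^2$ gives $\tr[\sB_{\rm d}-\sB(u)]\le\sum_ae_2(\pi_{aa}(u))$, which is Eq.~\eqref{eq:second}.
Both relations extend from almost every $u$ to all of $S$ by continuity.

Finally, for nondecreasing $f$ we have $\int_0^1\max(f,z)=\sup_u[uz+\int_u^1f]$.
With $z=w\tp p(s)w$, Lemma~4(c) therefore yields
\[
 w\tp D(s)w=w\tp Qw-\int_0^1\max(w\tp\pi w,z)\le w\tp Qw-\int_0^1\max(w\tp\pi^*w,z).
\]
The right-hand side is the integral of the trial parameter over the values of $w\tp pw$ above $z$ along the trial path.
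For $w=\bm e_a$ it is at most $d(z)$.
For $w=\bm e_1+\bm e_2$ and $z=4q\le4Q_{12}$ it equals $\int_q^{Q_{12}}4(x/2)+\int_{Q_{12}}^12x=2d(q)$. $\square$

\subsection{Proof of Proposition 1}

Put $\Theta=D-\Lambda$.
Call $s\in S\cup\{3\}$ \emph{good} if at every point of $[s,3]$ we have $p_{13}=Q_{13}$, $p_{23}=Q_{23}$, and one of the following:
\begin{itemize}
\item $p_{12}=Q_{12}$ and $\Theta=0$;
\item $p_{11}=p_{22}=p_{12}\le Q_{12}$, and $\Theta w=0$ whenever $w_1=w_2$.
\end{itemize}
The point $3$ is good and the conditions are closed, so there is a smallest good point $s_0$.
Divide the replicas into the classes $\{1,2\},\{3\}$ if $p_{11}=p_{22}=p_{12}$ at $s_0$, and into singletons otherwise.
Let $V$ be the space of vectors that are constant on classes.
Then $\Theta(s_0)$ vanishes on $V$.
For $s\le s_0$ the range of $p(s)$ lies in $V$, since $0\preceq p(s)\preceq p(s_0)$.
We exclude the three possible positions of $s_0$.

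\paragraph*{Case 1: a gap lies just below $s_0$.}
Suppose that $s_1\in S$, $s_1<s_0$, and $(s_1,s_0)$ misses $S$.
On this gap $\dot p=\Delta$ and $y$ are constant.
The function $g_a=(\Theta\Delta)_{aa}$ is convex there, because $D$ is linear and $d$ is concave.
It vanishes at $s_0$ and has integral zero by Eq.~\eqref{eq:first}.
It is therefore nonnegative up to some point and nonpositive afterwards.
As $\Lambda_{aa}$ is nonincreasing, $\int_{s_1}^{s_0}\Lambda_{aa}g_a\ge0$.

Above $s_0$ we have $\Theta\dot p=0$, so Eq.~\eqref{eq:second} at $s_1$ reads
\begin{equation}
 \int_{s_1}^{s_0}\Bigl[\tr(\Theta\Delta\Theta)+2\sum_a\Lambda_{aa}g_a\Bigr]\le0 .
\end{equation}
Hence $\Theta\Delta=0$ on the gap.
Differentiating $g_a=0$ gives $y\,(\Delta^2)_{aa}=x(p_{aa})\Delta_{aa}^2$.
Since $x$ is strictly increasing on $[0,\qm]$, every $p_{aa}$ with $\Delta_{aa}>0$ is at least $\qm$ throughout the gap.
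This is impossible if $s_0\in S$.
If $s_0=3$, it gives $p_{aa}(s_1)=\qm$ and $y=x=1$.
Then $(\Delta^2)_{aa}=\Delta_{aa}^2$, so $\Delta$ is diagonal and $\Theta=0$.
Thus $s_1$ is good, a contradiction.

\paragraph*{Case 2: $S$ accumulates at $s_0$ from below.}
We first show that, for $a,b$ in different classes,
\begin{equation}
 2d(|p_{ab}|)>d(p_{aa})+d(p_{bb})\qquad\text{at }s_0 .
 \label{eq:strict}
\end{equation}
We have $|p_{ab}|\le(p_{aa}+p_{bb})/2$, and $d$ is concave and strictly decreasing.
Thus Eq.~\eqref{eq:strict} can fail only if $p_{aa}=p_{bb}=|p_{ab}|$, and then rows $a$ and $b$ of $p$ agree up to the sign of $p_{ab}$.
For $(a,b)=(1,2)$ this is excluded by the definition of the classes.
For $(1,3)$ it gives $p_{12}=Q_{23}$, and for $(2,3)$ it gives $p_{12}=\pm Q_{13}$ with the sign of $Q_{23}$.
Since $0\le p_{12}\le Q_{12}\le\min(Q_{13},|Q_{23}|)$, either conclusion puts the overlaps of $Q$ in $\cU$.
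This proves Eq.~\eqref{eq:strict}.

Below $s_0$ the matrices $p$, $D$ and $\Lambda$ preserve $V$.
Write them in the orthonormal basis of normalised class indicators, indexed by $i,j$.
For $i\ne j$ with representatives $a,b$, Eq.~\eqref{eq:first} says that a function of the form
\[
 \bigl[2d(|p_{ab}|)-D_{ii}-D_{jj}\bigr]\dot p_{ij}+O(|D_{\rm off}|)
\]
has integral zero between any two points of $S$ below $s_0$.
Here ``off'' denotes the off-diagonal part.
This function vanishes almost everywhere on $S$, and it has integral zero over each gap, where $\dot p$ is constant.
Near $s_0$ the bracket is bounded below by a positive constant.
Since $D_{\rm off}(s_0)=0$, for $s\in S$ slightly below $s_0$ we get
\[
 \int_s^{s_0}|\dot p_{\rm off}|\le\text{const}\int_s^{s_0}|D_{\rm off}|\le\text{const}\,(s_0-s)\int_s^{s_0}|\dot p_{\rm off}| .
\]
For $s$ close enough to $s_0$, both $\dot p_{\rm off}$ and $D_{\rm off}$ therefore vanish on $[s,s_0]$.

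The diagonal part of Eq.~\eqref{eq:first} now gives $\int_s^{s_0}\Theta_{ii}\dot p_{ii}=0$, while $\Theta_{ii}\le0$ by Eq.~\eqref{eq:third}.
So almost everywhere either $\Theta_{ii}=0$ or $\dot p_{ii}=0$.
On both sets $\dot\Theta_{ii}=0$ almost everywhere.
Hence $\Theta$ vanishes on $V$ throughout $[s,s_0]$, and $s$ is good, a contradiction.

\paragraph*{Case 3: $s_0=\min S$.}
Here $Dp=\Lambda p$, so Lemma~5 gives $e(p_{aa})=2\beta p_{aa}d(p_{aa})$.
As $d$ is strictly decreasing, this forces $p(s_0)=0$.
Then $Q_{13}=0$ and hence $Q_{12}=0$, so the overlaps of $Q$ lie in $\cU$.
This last contradiction proves the proposition. $\square$

\section{Loss of memory in the fast relaxation}
\label{sec:memory}

\subsection{An information inequality}

Let $(J,\sigma)$ be near equilibrium, and let $W$ be any finite-valued random variable on the same probability space.
Observe $\sigma$ through $Y_\gamma=\beta\gamma\sigma+B_\gamma$, where $B$ is an independent Brownian motion in $\mathbb R^N$.
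Let $\Phi(\gamma)=N^{-1}I(\sigma;W\mid J,Y_\gamma)$, where $I$ is mutual information.

\paragraph*{Lemma 6.}
For $0<\gamma_0<\gamma_1$ there is $L_0=L_0(\beta,\gamma_0,\gamma_1)$ such that
\begin{equation}
 \Phi(0)\le\beta^2\gamma_0/2+L_0\Phi(\gamma_1)+o(1).
\end{equation}

\paragraph*{Proof.}
Let $\rho_Y$ and $\rho_{Y,W}$ be the laws of $\sigma$ given $(J,Y_\gamma)$ and given $(J,Y_\gamma,W)$, with means $m_Y$ and $m_{Y,W}$.
Let $\mu_Y\propto\mu\,e^{\beta Y\cdot\sigma}$.
The chain rule gives
\begin{equation}
 \E\KL(\rho_Y\|\mu_Y)=o(N),\qquad \E\KL(\rho_{Y,W}\|\mu_Y)=N\Phi(\gamma)+o(N).
 \label{eq:chain}
\end{equation}
We use two standard identities for the Gaussian channel \cite{GSV,EM}.
The first is $-\Phi'=\frac{\beta^2}{2N}\E|m_{Y,W}-m_Y|^2\le\beta^2/2$.
The second is $\partial_\gamma\E\tr\mathrm{Cov}=-\beta^2\E|\mathrm{Cov}|^2$, for the covariance matrix of either posterior.
Outside a set of $\gamma$ of measure $o(1)$, both posteriors thus have $\E|\mathrm{Cov}|^2=o(N^2)$, so their overlaps concentrate at $|m_Y|^2/N$ and $|m_{Y,W}|^2/N$.
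By Gronwall's lemma it suffices to find $\theta=\theta(\beta,\gamma_0)>0$ such that
\begin{equation}
 \theta N^{-1}\E|m_{Y,W}-m_Y|^2\le\Phi(\gamma)+o(1)
 \label{eq:stability}
\end{equation}
along every convergent sequence of such values $\gamma\in[\gamma_0,\gamma_1]$.

For a set $\mathcal T$ of $n$-tuples let $Z_Y(\mathcal T)=\sum_{\mathcal T}e^{\beta\sum_a[\cH(\sigma^a)+Y\cdot\sigma^a]}$.
Under $\Peq$, for fixed $J$,
\[
 \E_Y\bigl[\mu_Y^{\otimes n}(\mathcal T)^{1/n}\bigr]=e^{-\beta^2\gamma N/2}Z^{-1}\,\E_{Y\sim\mathcal N(0,\gamma I)}\bigl[Z_Y(\mathcal T)^{1/n}\bigr].
\]
The last factor is controlled by Eq.~\eqref{eq:guerra}, with $Y$ attached to a level of parameter $1/n$.
If that bound is at most $n(F+\beta^2\gamma/2-\omega)$, we say that $\mathcal T$ has cost $\omega$.
By concentration and Markov's inequality, for each $\omega'<\omega$ we then have $\mu_Y^{\otimes n}(\mathcal T)\le e^{-n\omega'N}$ with overwhelming probability.

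First let $\mathcal T$ require all overlaps to be within $\epsilon$ of some $q\in[0,\qm)$.
Use common increments with parameter $x/n$ up to $q$, then $Y$, then independent increments with parameter $\max(x,1/n)$.
As $n\to\infty$, the value per replica tends to the Parisi functional with $\beta\phi(q,\cdot)$ replaced by $\ln\E e^{\beta\phi(q,\cdot+Y)}$.
By Lemma~1(c), the cost is positive for large $n$ and small $\epsilon$.
Equations~\eqref{eq:entropy} and \eqref{eq:chain}, applied to $\rho_Y^{\otimes n}$, and a finite covering give
\begin{equation}
 |m_Y|^2/N\ge\qm-o(1)\qquad\text{in probability}.
 \label{eq:above}
\end{equation}

Next take $n=k^2$ replicas in $k$ groups of size $k$.
Let $\mathcal T$ require, within $\epsilon$, overlap $q\ge\qm$ between groups and overlap $q+r_g\in[q,1]$ inside group $g$.
Write $\bar r$ for the average of the $r_g$, $\bar\sigma_g$ for the group means, and $\bar\sigma$ for their mean.
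On $\mathcal T$,
\[
 \frac kN\sum_g|\bar\sigma_g-\bar\sigma|^2\ge n\bigl[(1-1/k)\bar r-O(\epsilon)\bigr].
\]
Use the tree trial in which the groups split at $q$ and group $g$ dissolves at $q+r_g$, with $Y$ inserted just before the first split.
On the right of Eq.~\eqref{eq:guerra}, impose the last inequality with a multiplier $\lambda\in(0,1/4)$ and drop the constraint.

At one site, let $X$ be the common field including $Y$, and let $X_g$ be the field of group $g$ when it dissolves.
Put $m=\tanh\beta X$ and $m_g=\tanh\beta X_g$.
The final independent increments have parameter $1$ and only contribute a constant.
We have $\sum_g(\bar\sigma_g-\bar\sigma)^2\le\sum_g(\bar\sigma_g-m)^2$.
The binary entropy, as a function of the mean spin, has second derivative at most $-1$.
The sum over the spins of one group therefore obeys
\[
 \ln\sum e^{k[\beta X_g\bar\sigma_g+\lambda(\bar\sigma_g-m)^2]}\le\ln(k+1)+k\Bigl[\ln2\cosh\beta X_g+\frac\lambda{1-2\lambda}(m_g-m)^2\Bigr].
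\]
The factor $k$ cancels against the group parameter $1/k$.
After summation over the groups, the factor $n$ cancels against the common parameters $x/n$ and $1/n$.
Apply Eq.~\eqref{eq:tilt} at each of these two stages, together with $\ln\E e^{\lambda f}\le\lambda(1+O(\lambda))\E f$ for bounded $f\ge0$.
Under the tilt, $X$ and $X_g$ are the Parisi diffusion at $q+\gamma$ and at $q+\gamma+r_g$.
By Lemma~1(a), $\E^*(m_g-m)^2\le\Gamma'(\qm+\gamma_0)r_g$.
So $\mathcal T$ has cost
\begin{equation}
 \lambda\bigl[1-(1+O(\lambda))\,\Gamma'(\qm+\gamma_0)\bigr]\bar r-O(k^{-1}\ln k)-O_k(\epsilon),
 \label{eq:cost}
\end{equation}
where the constant in $O(\lambda)$ is absolute.
Since $\Gamma'(\qm+\gamma_0)<1$, we can fix $\lambda$ so that the coefficient of $\bar r$ is at least some $\theta>0$.

Given $(J,Y)$, draw independent copies $W_1,\dots,W_k$ of $W$, and let $\Pi=\bigotimes_g\rho_{Y,W_g}^{\otimes k}$.
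Choose a fine finite net of parameters $(q,r_1,\dots,r_k)$.
Samples from different groups are independent samples of $\rho_Y$ once the $W_g$ are averaged out.
By concentration of the overlaps and Eq.~\eqref{eq:above}, with probability $1-o(1)$ the measure $\Pi$ gives mass $1-o(1)$ to one set $\mathcal T$ of the net, with $r_g=|m_{Y,W_g}-m_Y|^2/N+O(\epsilon)$.
Apply Eq.~\eqref{eq:entropy} to $\Pi$ and $\mu_Y^{\otimes n}$, and take expectations using Eqs.~\eqref{eq:chain} and \eqref{eq:cost}.
Letting $N\to\infty$, then $\epsilon\to0$, then $k\to\infty$ gives Eq.~\eqref{eq:stability}. $\square$

\subsection{Application to SyncMC}

Measure distances by $|\sigma-\sigma'|/\sqrt N$, and let $B^\delta$ be the $\delta$-neighbourhood of a set $B$.

\paragraph*{Lemma 7.}
Fix $t$ and $\delta>0$, and suppose $\|J\|\le3$.
Start SyncMC from any given $\sigma(0)$ or $h(0)$.
Then a $1$-Lipschitz function $f(\sigma(t))$ differs from its mean by more than $\delta$ with probability at most $e^{-\kappa N}$ for large $N$, where $\kappa=\kappa(t,\delta)>0$.

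\paragraph*{Proof.}
Couple two copies with the same random numbers.
Then $|h-h'|\le A_0|\sigma-\sigma'|$, and the updated spins have mean squared distance at most $2\beta|h-h'|/\sqrt N$.
Each of the finitely many conditional expectations of $f(\sigma(t))$ given $\sigma(s)$ or $h(s)$ thus has a modulus of continuity independent of $N$.
Successive conditional expectations are close with exponentially high probability, by concentration for Gaussian measures and for product measures on the cube. $\square$

\paragraph*{Proposition 2.}
For $\omega,\delta>0$ there are $t_0$ and $\kappa>0$ such that the following holds for large $N$ and all $t\ge t_0$.
If the set $B$ is determined by $J$, by the trajectory up to time $t-t_0$ and by independent replicas, then
\begin{equation}
 \Peq\bigl[\sigma(t)\in B,\ \mu(B^\delta)\le e^{-\omega N}\bigr]\le e^{-\kappa N}.
\end{equation}

\paragraph*{Proof.}
Take $\gamma_1=A_0/\beta$.
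Choose $\gamma_0$ and then $t_0$ so that $\beta^2\gamma_0/2+L_0\ln2/t_0<\omega/4$.
We claim that, with overwhelming probability,
\begin{equation}
 \KL\bigl(\cK^{t_0}(\sigma,\cdot)\,\|\,\mu\bigr)\le\omega N/4 .
 \label{eq:forget}
\end{equation}
Otherwise, condition $(J,\sigma(0))$ on the failure of Eq.~\eqref{eq:forget} and on $\|J\|\le3$.
Along a subsequence this law is near equilibrium, and by data processing so is that of each $(J,\sigma(s))$.
Let $\Phi_s$ be the function $\Phi$ for $\sigma=\sigma(s)$ and $W=\sigma(0)$.

The auxiliary field $h(s)$ can be produced from $Y_{\gamma_1}$.
It is $AY_{\gamma_1}/A_0$ plus independent Gaussian noise of covariance $\beta^{-1}(A-A^2/A_0)\succeq0$.
Hence $I(Y_{\gamma_1};W\mid J)\ge I(\sigma(s+1);W\mid J)$, which means
\begin{equation}
 0\le\Phi_s(\gamma_1)\le\Phi_s(0)-\Phi_{s+1}(0).
\end{equation}
The right-hand sides add up to at most $\ln2$.
Averaging Lemma~6 over $s<t_0$ gives $\limsup\Phi_{t_0}(0)<\omega/4$.
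But the mean of the left-hand side of Eq.~\eqref{eq:forget} under the conditioned law is $N\Phi_{t_0}(0)+o(N)$.
This contradiction proves the claim.

By stationarity, Eq.~\eqref{eq:forget} holds for $\sigma=\sigma(t-t_0)$ with overwhelming probability, uniformly in $t$.
If also $\mu(B^\delta)\le e^{-\omega N}$, then Eq.~\eqref{eq:entropy} gives $\cK^{t_0}(\sigma,B^\delta)\le1/2$.
The distance from $\sigma(t)$ to $B$ thus has conditional mean at least $\delta/2$.
By Lemma~7 it vanishes with exponentially small probability. $\square$

\subsection{Proof of Theorem 2}
\label{sec:thm2}

Let $B_3(\epsilon)$ be the set of triples that are not $\epsilon$-ultrametric.
By Proposition~1, $\E\mu^{\otimes3}(B_3(\delta/3))\le e^{-3\omega N}$ for some $\omega>0$.
For $j=2,1$, let $B_j(\epsilon)$ be the set of $j$-tuples whose section in $B_{j+1}(\epsilon)$ has $\mu$-measure greater than $e^{-\omega N}$.
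Moving one configuration by at most $\delta/3$ takes $B_j(\epsilon+\delta/3)$ into $B_j(\epsilon)$.

Let $t_1<t_2<t_3$ be at least $t_0$ apart.
By Markov's inequality, $\sigma(t_1)\notin B_1(\delta/3)$ with overwhelming probability.
Proposition~2 then gives $(\sigma(t_1),\sigma(t_2))\notin B_2(2\delta/3)$, and a second application gives $(\sigma(t_1),\sigma(t_2),\sigma(t_3))\notin B_3(\delta)$.
The exponential rate does not depend on the times.
For small $\kappa$ it absorbs the density $e^{\kappa N}$ and a union bound over $e^{3\kappa N}$ triples. $\square$

\medskip
The same proof applies to $(\tau,\sigma(0),\sigma(t))$ with $t\ge t_0$, where $\tau$ is an independent replica.

\section{The ratio $x(q)$ from the remanent magnetisation}
\label{sec:ratio}

\subsection{Moments of the magnetisation}

Take independent random signs $\eta_i$, and replace $J_{ij}$ by $\eta_i\eta_jJ_{ij}$ and $\sigma_i(t)$ by $\eta_i\sigma_i(t)$.
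The new couplings have the same law as before and are independent of $\eta$.
The new trajectory is SyncMC for these couplings, and overlaps are unchanged.
The initial configuration $\sigma=\sigma(0)$ now has law $\mu^\eta\propto\mu\,e^{\beta H\eta\cdot\sigma}$, and
\begin{equation}
 M(t)=R(\eta,\sigma(t)).
\end{equation}
Let $\tau,\tau'$ be further independent samples of $\mu^\eta$.
Since $\mu^\eta\le e^{2\beta HN}\mu$, an event of overwhelming probability involving finitely many replicas and the trajectory keeps an exponentially small complement when $H$ is small.

Call a random pair $(v,a)\in\{\pm1\}^N\times[-1,1]$ \emph{admissible} if it is conditionally independent of $(\eta,\tau,\tau')$ given $(J,\sigma)$.
Any function of the trajectory is admissible, because the dynamics does not see the field.
Write $\E'$ for the expectation given $(J,\sigma,v,a)$.

\paragraph*{Lemma 8.}
For an admissible pair and $H\le1$, put $z=R(\tau,v)$, $z'=R(\tau',v)$ and $\bar z=R(\sigma,v)-a$. Then
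\begin{align}
 \E'\Bigl[\frac{R(\eta,v)}{\beta H}-a\Bigr]&=\bar z-\E'z+O(H),
 \label{eq:mean}\\
 \E'\Bigl[\Bigl(\frac{R(\eta,v)}{\beta H}-a\Bigr)^2\Bigr]&=\E'\bigl[(z-\bar z)(z'-\bar z)-\tfrac12(z-z')^2\bigr]+O\Bigl(H+\frac1{NH^2}\Bigr).
 \label{eq:square}
\end{align}

\paragraph*{Proof.}
Under $\E'$ the law of $\eta$ is proportional to $e^{\beta H\eta\cdot\sigma}/\sum_\tau\mu(\tau)e^{\beta H\eta\cdot\tau}$.
Fix $i\ne j$ and condition on the other signs.
Let $m_i,m_j$ and $c_{ij}$ be the means and the covariance of the two spins under $\mu^\eta$ with the fields at $i$ and $j$ deleted.
Up to a constant, the logarithm of the weight of $(\eta_i,\eta_j)$ is
\[
 \beta H\bigl[\eta_i(\sigma_i-m_i)+\eta_j(\sigma_j-m_j)\bigr]-\beta^2H^2c_{ij}\eta_i\eta_j+O(H^3).
\]
So $\eta_i$ has conditional mean $\beta H(\sigma_i-m_i)+O(H^2)$, and $\eta_i\eta_j$ has conditional mean $\beta^2H^2[(\sigma_i-m_i)(\sigma_j-m_j)-c_{ij}]+O(H^3)$.
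Restoring the two fields changes $m_i$, $m_j$ and $c_{ij}$ by $O(H)$.
Now sum against $v_i$ and $v_iv_j$.
The terms $i=j$ give the error $O(1/NH^2)$. $\square$

\subsection{Proof of Theorem 1}

All limits in this subsection are weak-field limits.
Put $U=R(\sigma,\tau)$ and $U'=R(\sigma,\tau')$.
For $|q|\le1$ define
\[
 \psi_q(u)=\sgn(q)\min(|q|,|u|),\qquad \bar\psi_q=\int\psi_q\dd\zeta,\qquad a_q=q-\bar\psi_q=\int_0^qx(|r|)\dd r,
\]
and
\begin{equation}
 V_q=\E\Bigl[\bigl(\psi_q(U)-\bar\psi_q\bigr)\bigl(\psi_q(U')-\bar\psi_q\bigr)-\tfrac12\bigl(\psi_q(U)-\psi_q(U')\bigr)^2\Bigm|J,\sigma\Bigr].
\end{equation}
By Lemma~2 the two terms have the same limiting mean, namely half the variance of $\psi_q$ under $\zeta$.
Thus $\E V_q\to0$.

Suppose that $(\sigma,v,\tau)$ is $\epsilon$-ultrametric and $U\ge-\epsilon$, and let $q=R(\sigma,v)$.
The definition of $\cU$ gives
\begin{equation}
 R(\tau,v)=\psi_q(U)+O(\epsilon)\quad\text{unless}\quad\bigl|U-|q|\bigr|\le4\epsilon\ \text{ and }\ U\le\qm-\epsilon .
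 \label{eq:min}
\end{equation}
As $\zeta$ has no atom below $\qm$, the $\zeta$-measure of the exceptional values of $U$ tends to zero with $\epsilon$, uniformly in $q$.

\paragraph*{Step 1: conditioning on the initial configuration.}
We show that
\begin{equation}
 \E\sup_q|V_q|\to0,\qquad \mathrm{Law}(U\mid J,\sigma)\to\zeta\ \text{ weakly, in probability}.
 \label{eq:conditional}
\end{equation}
This is needed because $C(t)$ may depend on $(J,\sigma)$ in a way that we do not control.

Fix $q\in[0,\qm]$.
Draw an independent copy $\tilde\eta$ of $\eta$ from its law given $(J,\sigma)$, and draw $k$ samples from $\mu^{\tilde\eta}$.
Let $v$ be the sample whose overlap with $\sigma$ is closest to $q$.
The pair $(v,a_q)$ is admissible.
Let $k\to\infty$ after the weak-field limit.
Since $(J,\sigma,\tilde\eta)$ has the law of $(J,\sigma,\eta)$, Lemma~2 gives $R(\sigma,v)\to q$.
For fixed $k$, the joint law of $\sigma$, $\tau$ and the $k$ samples has density $e^{O(HN)}$ with respect to $\Peq$.
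So Proposition~1 and Eq.~\eqref{eq:min} give $R(\tau,v)-\psi_q(U)\to0$ in probability, and likewise for $\tau'$.

By Eq.~\eqref{eq:square}, $V_q$ is therefore within $o(1)$ in $L^1$ of a conditional second moment, which is nonnegative.
Together with $\E V_q\to0$ this gives $\E|V_q|\to0$.
The second moment itself then tends to zero, and Eq.~\eqref{eq:mean} gives $\E[\psi_q(U)\mid J,\sigma]\to\bar\psi_q$.
Now $V_q$ is even and uniformly Lipschitz in $q$, the overlaps $U,U'$ lie asymptotically in $[0,\qm]$, and the functions $\psi_q$ determine a probability measure on that interval.
This proves Eq.~\eqref{eq:conditional}.

\paragraph*{Step 2: long times.}
Fix $\epsilon>0$, and take $t_0$ and a small $\kappa$ as in Sec.~\ref{sec:thm2}.
Let $t$ be one of the times allowed in the theorem.
Except with vanishing probability, $(\sigma,\sigma(t),\tau)$ is $\epsilon$-ultrametric whenever $t\ge t_0$.
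For a random time this follows by a union bound over its possible values.
Since $C(t)$ and $U$ are conditionally independent given $(J,\sigma)$, Eq.~\eqref{eq:conditional} controls the exceptional case in Eq.~\eqref{eq:min}.
Hence, on $\{t\ge t_0\}$,
\begin{equation}
 R(\tau,\sigma(t))=\psi_{C(t)}(U)+\text{error},
 \label{eq:tree}
\end{equation}
where the limiting $L^1$ norm of the error tends to zero with $\epsilon$, uniformly in $t$.

\paragraph*{Step 3: short times.}
Fix $t\le t_0$.
Under $\Peq$, condition on the middle term of the sequence $\sigma(0),h(0),\dots,\sigma(t)$.
By reversibility, $\sigma(0)$ and $\sigma(t)$ are then independent with a common mean $m$.
By Lemma~7, the relations
\[
 C(t)\approx|m|^2/N,\qquad R(\tau,\sigma(0))\approx R(\tau,m)\approx R(\tau,\sigma(t))
\]
hold to any fixed accuracy with overwhelming probability, for each independent replica $\tau$.
They therefore hold in the weak-field limit.

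By Lemma~2, among sufficiently many replicas we find, with high probability, $k$ whose overlap with $\sigma(0)$ is close to $\qm$.
Their average $\bar\tau$ satisfies $R(\bar\tau,m)\approx\qm$ and $|\bar\tau|^2/N\le\qm+1/k+o(1)$.
The Cauchy--Schwarz inequality, with $k\to\infty$, gives
\begin{equation}
 C(t)\ge\qm-o(1)\qquad\text{in probability, for fixed }t .
 \label{eq:plateau}
\end{equation}
Thus $\psi_{C(t)}(U)=U+o(1)=R(\tau,\sigma(t))+o(1)$, and Eq.~\eqref{eq:tree} holds for these finitely many times as well.

\paragraph*{Step 4: conclusion.}
Apply Eq.~\eqref{eq:square} to $v=\sigma(t)$ and $a=a_{C(t)}$, and use Eq.~\eqref{eq:tree} for $\tau$ and $\tau'$.
The expectation in Eq.~\eqref{eq:main} equals $\beta^2\E V_{C(t)}$, up to an error that is smaller than $\delta/2$ in the limit if $\epsilon$ is small enough.
By Eq.~\eqref{eq:conditional}, $\E V_{C(t)}\to0$ uniformly in $t$. $\square$

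\subsection{Proof of Theorem 3}

Return to the original gauge.
By spin reversal and Jensen's inequality, $\mu_H/\mu\le e^{\beta H\sum_i\sigma_i}$.
Under $\Peq$ the marginal law of $\sigma$ is uniform, so this density has second moment at most $e^{2\beta^2K^2}$.
For fixed $K$, events of $\Peq$-probability $o(1)$ thus remain of probability $o(1)$.

\paragraph*{The level $q$ is reached in subexponential time.}
Let $f$ be odd with $|f|\le1$.
A law within total variation distance $1/4$ of $\mu$ dominates a symmetric measure of mass $1/2$.
By (G), the mean squared change of $f$ over the Glauber time $t_N$ is therefore at least $\frac12\mu(f^2)-o(1)$.
It is also at most $2t_N$ times the Dirichlet form.
Hence
\[
 \mu(f^2)\le4t_N\sum_i\mu\bigl[(f(\sigma)-f(\sigma^{(i)}))^2\bigr]+o(1),
\]
where $\sigma^{(i)}$ has spin $i$ reversed, and $o(1)$ tends to zero in probability uniformly in $f$.

Take $f=\cK^s\sigma_j$, so that $f(\sigma)=\E[g(h)\mid\sigma]$ with $g(h)=\E[\sigma_j(s)\mid h(0)=h]$.
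The laws of $h$ given $\sigma^{(i)}$ and given $\sigma$ have $\chi^2$-divergence $e^{4\beta c}-1$.
So $(f(\sigma)-f(\sigma^{(i)}))^2\le e^{4\beta c}\,\mathrm{Var}(g\mid\sigma)$.
The $\mu$-average of this variance is $\mu[\sigma_j(\cK^{2s-1}-\cK^{2s})\sigma_j]\le1/s$.
With $s=\lceil N^2t_N\rceil$ we obtain $\E_{\rm eq}C(2s)\to0$.
As $\E_{\rm eq}C(t)$ is nonincreasing, the average of $\sigma(2s),\sigma(4s),\dots,\sigma(2Ns)$ has squared norm $o(N)$ in mean.
Its overlap with $\sigma(0)$ tends to zero, so $t_q\le2Ns=e^{o(N)}$ with probability $1-o(1)$.

\paragraph*{The overlap moves in small steps.}
Let $k(\sigma')=\E[\sigma(1)\mid\sigma(0)=\sigma']$.
This map is $\beta A_0$-Lipschitz when $\|J\|\le3$.
For $z\in\{\pm1\}^N$ put $B_z(\epsilon)=\{\sigma':|R(z,k(\sigma')-\sigma')|>\epsilon\}$.
In equilibrium, $\sigma(0)$ and $\sigma(1)$ are independent with the same law given $h(0)$.
Lemma~7 therefore shows that $\mu(B_z(\epsilon/2))$ is exponentially small, uniformly in $z$.
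This set contains a neighbourhood of $B_z(\epsilon)$ of fixed radius.
Proposition~2 with $z=\sigma(0)$, followed by Lemma~7 for one more step, gives $|C(t+1)-C(t)|\le2\epsilon$ for all $t_0\le t\le e^{\kappa N}$, with overwhelming probability.

By Eq.~\eqref{eq:plateau}, $t_q>t_0$ with probability tending to one.
Hence $C(t_q)\to q$.
Theorem~1 at the time $\min(t_q,\lfloor e^{\kappa N}\rfloor)$ completes the proof. $\square$

\section{Discussion}
\label{sec:discussion}

After a weak field is removed, SyncMC moves on the tree of nearly optimal states.
Once the overlap with the initial configuration has dropped to $q$, only the part of the magnetisation stored in the levels below $q$ survives, and this part is $\beta H\int_0^qx$.
The self-coupling $c$ and the correlated noise enter the proofs only through constants, and the limiting relation does not depend on them.
This agrees with the conclusion that Ref.~\cite{Kabashima} reached by dynamical mean-field theory.

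\paragraph*{Relation to earlier work.}
Equation~\eqref{eq:ck} and dynamical ultrametricity are predictions of Refs.~\cite{Sompolinsky,SZ,CK}.
Reference~\cite{FMPP} derives the former by a physical argument, assuming stochastic stability and the convergence of dynamical susceptibilities to static ones.
Rigorous results on aging and on dynamics from low-temperature Gibbs initial conditions are available for spherical models \cite{BDG,DS}, with $N\to\infty$ taken at fixed times.

The free-energy cost of non-ultrametric triples was computed by the replica method in Ref.~\cite{FPV}.
The corresponding mathematical question is due to Talagrand and is discussed in Refs.~\cite{PT,PanchenkoVector}.
The cost vanishes in the spherical SK model \cite{PT}, so some property of the model must be used.
Here it is the strict growth of $x(q)$.

Several of our methods are borrowed.
Coupled interpolation bounds come from Ref.~\cite{Talagrand}, and Ref.~\cite{AL} uses them, as we do in Lemma~3, to fix observables at prescribed overlaps.
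Lemma~4 combines Panchenko's ultrametricity and synchronisation theorems \cite{PanchenkoBook,PanchenkoVector} with Mourrat's selection of the perturbation at a contact point \cite{Mourrat}.
The differential inequality in Lemma~6 is an extensive-scale form of the entropic stability of Chen and Eldan \cite{CE}.

\paragraph*{Limitations.}
The initial state must have a small excess free energy.
A quench from a random configuration, the protocol simulated in Ref.~\cite{Kabashima}, is therefore outside our results.
We do not identify the individual time scales, and the convergence comes without a rate.
At fixed $H$, Theorem~1 constrains the pair $(C(t),M(t))$ at every deterministic time, but it does not say which values $C(t)$ takes.
We prove that every value below $\qm$ is approached only for $H=K/\sqrt N$, and only under (G).

\paragraph*{Outlook.}
Theorem~3 would extend to fixed $H$ if one could exclude extensive barriers around all states of nearly optimal free energy, and not only around typical ones.
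For a quench, the first question is whether the excess free energy per spin tends to zero on time scales independent of $N$.

\appendix

\section{Proof of Lemma 1}
\label{app:diffusion}

\paragraph*{Part (a).}
We have $\Gamma'=\E G^2$, which equals $1$ on $[0,\qm]$ by Eq.~\eqref{eq:selfcons}.
For $q>\qm$ we have $G=\beta(1-m^2)$, and It\^o's formula gives $\Gamma''=2\beta^4\E[(1-m_q^2)^2(3m_q^2-1)]$.
By Girsanov's theorem, the path $X$ on $[0,q]$ has density $\exp[\beta\phi(q,X_q)-\beta\int\phi(r,X_r)\dd\zeta(r)]$ with respect to Wiener measure.
Each $\phi(r,\cdot)$ is even and convex.
By Pr\'ekopa's theorem, $X_q$ thus has density $\psi(y)\cosh\beta y$ with $\psi$ even and log-concave (compare Ref.~\cite{Lopatto}).
In particular $\psi$ is nonincreasing in $|y|$.
The function $(3\tanh^2y-1)/\cosh^3y$ is negative for small $|y|$, changes sign once on $y>0$, and has integral $\pi-9\pi/8<0$.
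Hence $\Gamma''<0$.

\paragraph*{Part (b).}
We have $\E G_{\qm}=\beta(1-\qm)$, and $\partial_q\E G=-\beta x$ on $[0,\qm]$.
So $\E G=\beta d$ on this interval.
The process $\bar X_q=X_q+\beta d(q)m_q$ is a martingale with $\dd\bar X=(1+\beta dG)\dd B$ and $\bar X_1=X_1$.
On $[0,\qm]$ this gives $\partial_q\E[m\bar X]=2\beta d$ and $\partial_q\E\bar X^2=1+3\beta^2d^2$.
In particular $\E\tilde\sigma X_1=\E[m_q\bar X_q]=e(q)$.

Given the path up to $\qm$, the increment $X_1-X_{\qm}$ is $\beta(1-\qm)\sigma$ plus an independent Gaussian variable of variance $1-\qm$.
This last layer adds $\beta(1-\qm)^2=e(1)-e(\qm)$ to $\E\sigma X_1$.
It adds $(1-\qm)+\beta^2(1-\qm)^3=e_2(\qm)$ to $\E X_1^2$.
Since $\E(X_1-\tilde X_1)^2=2(\E X_1^2-\E\bar X_q^2)$, the other two formulas follow.

\paragraph*{Part (c).}
The process $1-m^2-G/\beta$ has drift $-(1-x)G^2$ and vanishes at $\qm$.
Starting the diffusion from any point at $q<\qm$ shows that $\phi''+\beta\phi'^2<\beta$.
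Equivalently, $(e^{\beta\phi})''<\beta^2e^{\beta\phi}$.
Integrating this along the heat flow gives the claim. $\square$

\section{Proof of Lemma 3}
\label{app:pairs}

We restrict the overlap to a narrow window around $q\ge0$, apply Eq.~\eqref{eq:guerra} with the pair trial at $q$, drop the restriction on the right, and use Eq.~\eqref{eq:tilt}.
Finitely many windows suffice.
Negative overlaps in Eq.~\eqref{eq:pair1} follow by $\tau\to-\tau$.

For $q>\qm$, Lemma~1(a) gives $\E^*\sigma\tau=\Gamma(q)<q$.
With a multiplier $\lambda>0$ for the overlap and a window of width $\epsilon$, the bound is $2F+\ln\E^*e^{\lambda(\sigma\tau-q)}+O(\epsilon)$.
This is less than $2F$ for small $\lambda$ and then small $\epsilon$, which proves the first assertion.

For $q\le\qm$, take $v=(\sigma+s\tau,\tau)$ and the window $|R-q|\le|s|$.
The self-overlap error is $O(s)$.
Lemma~1(b) gives
\[
 \frac1N\E\ln\sum_{|R-q|\le|s|}e^{\beta[\cH(\sigma)+\cH(\tau)+s\sigma\tp J\tau]}\le2F+\beta s\,e(q)+O(s^2),
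\]
uniformly in $q$.
Concentration and the exponential Markov inequality, with small $s$ of both signs, give the assertion on $\sigma\tp J\tau$.
For $\sigma\tp J\sigma$, use one replica with $v=(1+s)\sigma$.

For Eq.~\eqref{eq:pair2}, take $s>0$, $v=(\sigma+sz,\tau-sz)$ and the window $|R-q|\le s^2$.
Integrate $z$ against the standard Gaussian measure on $\mathbb R^N$, restricted to $|z|^2\le2N$ and $|R(z,\sigma)|,|R(z,\tau)|\le7\beta s$.
The self-overlap error is now $O(s^2)$.
The right-hand side of Eq.~\eqref{eq:guerra} is at most
\[
 2F+\ln\E^*e^{\beta^2s^2(X_1-\tilde X_1)^2/2}+O(s^4)=2F+\beta^2s^2e_2(q)+O(s^4).
\]
On the left, the exponent gains $\beta s\,z\cdot J(\sigma-\tau)+\beta s^2z\tp Jz$.
Completing the square produces the factor $e^{\beta^2s^2|J(\sigma-\tau)|^2/2}$ and shifts the mean of $z$ to $\beta sJ(\sigma-\tau)$.
With overwhelming probability $\|J\|\le3$ and $|\tr J|\le s^2N$.
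In that case, with probability at least $1/2$, the shifted $z$ satisfies the restrictions and $z\tp Jz=O(s^2N)$.
So, with overwhelming probability,
\[
 \frac1N\ln\mu^{\otimes2}\Bigl[\bm1_{|R-q|\le s^2}\,e^{\beta^2s^2|J(\sigma-\tau)|^2/2}\Bigr]\le\beta^2s^2e_2(q)+O(s^4).
\]
Markov's inequality with small $s$ gives Eq.~\eqref{eq:pair2}. $\square$

\section{Proof of Lemma 4}
\label{app:ensemble}

If Proposition~1 fails, the offending triples have mean Gibbs weight $e^{-o(N)}$ along a subsequence.
There are at most $(N+1)^3$ overlap matrices.
So one matrix $Q_N$ carries weight $e^{-o(N)}$, and we may assume $Q_N\to Q$.
Lemma~3 gives $|Q_{ab}|\le\qm$ for $a\ne b$, and relabelling and spin reversals give the stated ordering.
Let $\Sigma_N$ be the set of triples with overlap matrix $Q_N$.
By concentration, the mean free energy of $\Sigma_N$ tends to $3F$.

We use Panchenko's synchronisation theorem (Sec.~5 of Ref.~\cite{PanchenkoVector}) in the following form.
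There are independent Gaussian processes $h_1,h_2,\dots$ on triples, whose covariances $C_j(R_{12})$ are polynomials normalised by $|C_j|\le1$, with this property.
Suppose that a limiting overlap array has constant diagonal blocks and satisfies
\begin{equation}
 \E fC_j(R_{1,n+1})=\frac1n\E f\;\E C_j(R_{12})+\frac1n\sum_{l=2}^n\E fC_j(R_{1l})
 \label{eq:gg}
\end{equation}
for all $j$, $n$ and bounded continuous functions $f$ of the overlaps of the first $n$ replicas.
Then the traces form a cascade array, and the blocks are a nondecreasing, Lipschitz, positive semidefinite function of their traces.
This is property (b).

\paragraph*{The perturbed free energy.}
Fix $L$ and take a cascade $(v_\alpha)$ with parameters $u_l=l/(L+1)$, $l\le L$.
For $w\in\mathcal W$, attach independent standard Gaussian vectors $g_{w,l}(\alpha)\in\mathbb R^N$ to the nodes of level $l$.
Let $\Psi_N(r,s)$ be the mean of
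\[
 \frac1N\ln\sum_\alpha v_\alpha\sum_{\bm\sigma\in\Sigma_N}\exp\Bigl[\beta\sum_a\cH(\sigma^a)+\sum_{w,l}\sqrt{r_{w,l}}\;g_{w,l}(\alpha)\cdot\bm\sigma w+\sqrt N\sum_{j\le L}s_jh_j(\bm\sigma)\Bigr].
\]
For fixed $L$ this random variable has fluctuations $O(N^{-1/2})$.
Indeed, given $J$ and the $h_j$, the logarithm differs from its mean by a variable of bounded variance \cite{PanchenkoBook}, and Gaussian concentration applies to that mean.
Integration by parts gives $0\le\partial_{s_j}\Psi_N\le2s_j$ and
\begin{equation}
 \partial_{r_{w,l}}\Psi_N=\tfrac12w\tp\Bigl(Q_N-\E\ave{R_{12}\bm1_{\alpha^1\wedge\alpha^2\ge l}}\Bigr)w ,
 \label{eq:dr}
\end{equation}
where the event $\alpha^1\wedge\alpha^2\ge l$ has probability $1-u_l$.

For an upper bound, drop the constraints involving replica $3$.
The free energy at $s=0$ then splits into that of the pair $1,2$ and that of replica $3$.
Bound each by Eq.~\eqref{eq:guerra} with its part of the trial $\pi^*$.
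The resulting single-site expression equals $3F$ at $r=0$, and integration by parts shows that its second derivatives in $r$ are bounded.
Its first derivatives at $r=0$ have the form \eqref{eq:dr}.
In that formula, two samples that share the levels with parameter at most $v$ have mean overlap $\pi^*(v)$, by Eq.~\eqref{eq:selfcons}.
These derivatives are therefore $\ell_{w,l}=\frac12w\tp(Q-\int_{u_l}^1\pi^*)w$.
Consequently, uniformly for bounded $r$ and $s$,
\begin{equation}
 \Psi_N(r,s)\le3F+\ell\cdot r+O_L(|r|^2)+|s|^2+o(1),\qquad \Psi_N(0,s)\ge3F-o(1).
 \label{eq:sandwich}
\end{equation}

\paragraph*{Choice of parameters.}
Let $\varrho=N^{-1/8}$, and let $r_0>0$ be small depending on $L$.
Choose $(r,s)\in[0,r_0]^{4L}\times[0,2\varrho]^L$ to maximise
\[
 \Psi_N(r,s)-\ell\cdot r-\frac1L\sum_{w,l}r_{w,l}-4\sum_j(s_j-\varrho)^2 .
\]
By Eq.~\eqref{eq:sandwich}, $r\to0$.
Hence $\partial_{r_{w,l}}\Psi_N\le\ell_{w,l}+1/L$, that is,
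\begin{equation}
 \E\ave{w\tp R_{12}w\,\bm1_{\alpha^1\wedge\alpha^2\ge l}}\ge\int_{u_l}^1w\tp\pi^*w-\frac2L-o(1).
 \label{eq:contact}
\end{equation}

The bounds on $\partial_{s_j}\Psi_N$ give $s_j\in[\varrho,4\varrho/3]$.
By maximality, a change of $s_j$ by $\pm\epsilon$, with $\epsilon\le\varrho/2$, raises $\Psi_N$ above its tangent by at most $4\epsilon^2$.
Letting $\epsilon\to0$ gives $\E\langle(h_j-\ave{h_j})^2\rangle\le8$.
Taking $\epsilon=N^{-1/4}$, and using the convexity and concentration of the random free energy, gives $\E|\ave{h_j}-\E\ave{h_j}|=O(N^{1/4})$.
Both fluctuations are $o(\sqrt Ns_j)$.
Integration by parts in $h_j$ then yields Eq.~\eqref{eq:gg} in the limit, for $j\le L$.

The mean Gibbs average of the perturbation is $N(2r\cdot\partial_r+s\cdot\partial_s)\Psi_N=o(N)$, and $\Psi_N\ge3F-o(1)$.
So the Gibbs measure has mean relative entropy $o(N)$ with respect to $v\otimes\mu^{\otimes3}$.
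This gives (a).

Finally let $L\to\infty$ slowly with $N$, and pass to a subsequence along which the overlap array converges.
Then (b) holds.
The left-hand side of Eq.~\eqref{eq:contact} is at most the integral over $[u_l,1]$ of the quantile function of $w\tp R_{12}w$, and this function converges to $w\tp\pi w$.
This proves (c). $\square$

\end{document}
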